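\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ep}{\epsilon}
\renewcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\large\bf A sharp uniqueness criterion for controlled weighted mean-field systems with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider controlled weighted mean-field systems in dimension one, with additive noise and bounded coefficients. The coefficients are Lipschitz, except that Borel functions $\al_0$ and $\be_0$ of the state are added to the drift and the volatility of the weight, with $\be_0$ constant near $\pm\infty$. We give an integral test on $\be_0$ which is necessary and sufficient for all such systems to have a unique solution under every open-loop control. The modulus of continuity $h\log^{5/2}(1/h)$ passes the test, the exponent $5/2$ cannot be increased, and every $\be_0$ with a jump fails it. The estimate for bounded perturbations which underlies the stochastic maximum principle of Tang and Xiong holds for all such systems if and only if $\be_0'\in L^2$. Finally, we construct problems with a rough $\be_0$ and otherwise smooth data in which adding an arbitrarily small positive constant to the unique optimal control raises the cost by a fixed amount.
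\bigskip

\noindent\textbf{Keyword.} McKean-Vlasov equation, weighted measure, non-uniqueness, regularization by noise, stochastic maximum principle.\\
\noindent\textbf{AMS subject classifications.} 60H10, 60H50, 93E20, 93E03

\section{Introduction}

Since the work of Zvonkin \cite{Zv} and Veretennikov \cite{Ve}, it has been known that a stochastic differential equation (SDE) with additive Brownian noise is well posed for every bounded Borel drift. Mishura and Veretennikov \cite{MV} and Lacker \cite{La} obtained results of this kind for McKean-Vlasov equations. The regularizing effect has limits. It is lost for the random drift $|x-W_t|^{1/2}\wedge1$, in which the noise is subtracted inside the rough function; see Flandoli et al.\ \cite{FGP}, and Zhao \cite{Zh} for positive results under Malliavin differentiability. Bergerhausen et al.\ \cite{BNP} recently showed that uniqueness can fail for a McKean-Vlasov equation whose state has a H\"older diffusion coefficient.

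Kurtz and Xiong \cite{KX} studied mean-field systems in which each particle carries a weight solving an SDE of its own. Tang and Xiong \cite{TX} introduced the corresponding control problem, where the weight may be read as the wealth of an investor. They proved that each admissible control determines a unique state, that the state depends on the control in a Lipschitz way, and, from this, a stochastic maximum principle (SMP). They added jumps in \cite{TX2}, and Xiong and Yang \cite{XY} treated weights coming from counting observations. In these papers the coefficients of the weight are at least Lipschitz in the state. This excludes, for instance, an investor who holds an asset exactly when her valuation exceeds a threshold. Irregular weighted dynamics appear in Lieber et al.\ \cite{LOR} and Ben Porat et al.\ \cite{BCH}, but there the weight has finite variation and there is no control.

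In this paper, we determine how far the regularity assumed in \cite{TX} can be lowered when the noise is additive. The system is
\begin{equation}\label{sys}
\left\{\begin{array}{ccl}
dX_t&=&b(X_t,\mu_t,u_t)dt+dW_t,\\
dA_t&=&A_t\big(\al(X_t,\mu_t,u_t)dt+\be(X_t,\mu_t,u_t)dW_t\big),\qquad t\in[0,T],\\
X_0&=&x\in\RR,\quad A_0=a>0,
\end{array}\right.
\end{equation}
where $\langle\mu_t,g\rangle=\EE(A_tg(X_t))$. One might expect that $\al$ and $\be$ need no regularity in $x$. This is so without control, and for feedback controls (Remark \ref{feedback}). For the open-loop controls of \cite{TX}, it remains so for a rough term $\al_0(x)$ in $\al$, but not for a rough term $\be_0(x)$ in $\be$. Our main result is the exact condition on $\be_0$. The counterexamples all come from one system,
\begin{equation}\label{model}
\left\{\begin{array}{ccl}
dX_t&=&\tanh(\EE A_t-1)dt+dW_t,\\
dA_t&=&A_t\big(u_tdt+\be_0(X_t)dW_t\big),\\
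X_0&=&0,\quad A_0=1,\qquad u_t\in[-2,2],
\end{array}\right.
\end{equation}
which meets all the requirements of \cite{TX} except the smoothness of $\be_0$.

The control in (\ref{model}) enters neither the equation for $X$ nor the rough coefficient, so it cannot cancel the noise as in \cite{FGP}. The mechanism is statistical. Consider two candidate states $W$ and $W+y$, with $y$ deterministic. The martingale factors of their weights are the densities of two probability measures. A control can run the Neyman-Pearson test between these measures and let the weight grow when the test favors the second. This creates mass for the second candidate only, and the extra mass produces the drift $y'$. Uniqueness thus depends on how well a small shift of $\be_0$ can be detected in a short time. We bound this quantity from both sides.

Section 2 states the results, and Section 3 applies them to examples. Sections 4 and 5 prove the two directions of the criterion. Section 6 proves the results on perturbations of the control.

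\section{Problem formulation and main results}

Let $W$ be a real Brownian motion with augmented filtration $(\cF_t)$, and let $U\subset\RR$ be an interval. The set $\cU$ of admissible controls consists of the $U$-valued progressively measurable processes with $\EE\int_0^Tu_t^2dt<\infty$. A solution for $u\in\cU$ is a continuous adapted pair $(X,A)$ satisfying (\ref{sys}). On the space $\mathcal M_F(\RR)$ of finite measures we use the metric
\[\rho(\mu,\nu)=\sup\{|\langle\mu-\nu,g\rangle|:\ |g|\le1,\ \mathrm{Lip}(g)\le1\}.\]
The letters $K$ and $c$ denote positive constants which may change from line to line. We write $\|\cdot\|_p$ for the norm of $L^p(\RR)$ and $\Delta_zg(x)=g(x+z)-g(x)$.

\begin{hypothesis}\label{hyp}
We have $\al=\al_0(x)+\al_1(x,\mu,u)$ and $\be=\be_0(x)+\be_1(x,\mu,u)$, where
\begin{enumerate}
\item[(1)] $b,\al_1,\be_1$ are bounded and Lipschitz on $\RR\times\mathcal M_F(\RR)\times U$;
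\item[(2)] $\al_0$ and $\be_0$ are bounded Borel functions;
\item[(3)] for some $R>0$, $\be_0$ is constant on $(-\infty,-R)$ and on $(R,\infty)$.
\end{enumerate}
\end{hypothesis}

The criterion involves two scales: the size $h$ of a shift, and the distance $r$ which the noise covers in time $r^2$.

\begin{definition}
For $0<r\le1$ and $h>0$, let
\[\|g\|_{(r)}=\int_\RR\Big(\frac1{2r}\int_{x-r}^{x+r}g(z)^2dz\Big)^{1/2}dx,\qquad
\omega(h,r)=\sup_{|z|\le h}\|\Delta_z\be_0\|_{(r)},\]
and
\[\psi(h)=\inf_{0<r\le1}\Big(\frac h{r^4}+r\,\omega(h,r)\Big).\]
\end{definition}

Since $\|\cdot\|_{(r)}$ is a translation invariant norm, $\omega(2h,r)\le2\omega(h,r)$. The function $\psi$ is nondecreasing, and $\psi(h)\ge h$, $\psi(2h)\le2\psi(h)$. The condition on $\be_0$ is
\begin{equation}\label{test}
\int_0^1\frac{dh}{\sqrt{h\psi(h)}}=\infty.
\end{equation}

\begin{theorem}\label{main}
(Uniqueness criterion) Under Hypothesis \ref{hyp}, the system (\ref{sys}) has a solution for every $u\in\cU$.
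\begin{enumerate}
\item[(a)] If (\ref{test}) holds, the solution is unique for every $u\in\cU$.
\item[(b)] If (\ref{test}) fails, then for all $T,\ep>0$ there is an admissible control with $|u|\le\ep$ for which (\ref{model}) has two solutions with different values of $\EE A_T$.
\end{enumerate}
\end{theorem}

The proof of the SMP in \cite{TX} starts from the estimate \cite[Lemma 5.1]{TX}. That estimate needs strictly more than (\ref{test}).

\begin{theorem}\label{var}
Suppose that Hypothesis \ref{hyp} holds, and let $\be_0'$ be the distributional derivative.
\begin{enumerate}
\item[(a)] If $\be_0'\in L^2$, then solutions for any two controls with $|u-\hat u|\le\ep$ satisfy
\[\EE|X_t-\hat X_t|^2+\big(\EE|A_t-\hat A_t|\big)^2\le K\ep^2,\qquad t\le T.\]
\item[(b)] If $\be_0'\notin L^2$, then (\ref{model}) has a unique solution $(X^\ep,A^\ep)$ for the control $\ep1_{[T/2,T]}$, $0\le\ep\le1$, and $\ep^{-1}\EE|A^\ep_T-A^0_T|\to\infty$ as $\ep\downarrow0$.
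\end{enumerate}
\end{theorem}

The control in Theorem \ref{main}(b) is built for the purpose. The next result shows that an optimal control can behave in the same way. Here we allow $W=(W^1,\dots,W^m)$ with any $m\ge1$. In (\ref{model}) the state is then driven by $W^1$, and $\be_0$ is a row vector. To a control $u$ and a solution $(X,A)$ for it we attach the cost
\begin{equation}\label{cost}
J=\EE\int_0^T\Big(u_t+\frac{A_t^2-1}{A_t^2+1}\Big)^2dt=\EE\int_0^T(u_t+\tanh\log A_t)^2dt.
\end{equation}
The running cost is smooth, with bounded derivatives on $\RR\times[-2,2]$.

\begin{theorem}\label{opt}
Let $\be_0:\RR\to\RR^{1\times m}$ be Borel, with $|\be_0|\equiv1$, and satisfy (3) of Hypothesis \ref{hyp}. Then the problem (\ref{model}), (\ref{cost}) has exactly one optimal triple $(u^*,X^*,A^*)$. Its cost is $0$, and $|u^*|\le1$.
\begin{enumerate}
\item[(a)] If $\|\Delta_z\be_0\|_2^2\le K|z|$ for all small $z$, then every solution for $u^*+\ep$, $0\le\ep\le1$, has cost at most $K\ep$. In particular, $(X^*,A^*)$ is the only solution for $u^*$.
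\item[(b)] If $\|\Delta_z\be_0\|_2^2\ge c|z|^\theta$ for some $\theta\in(0,1)$ and all small $z$, then there is $c_0>0$ such that every solution for $u^*+\ep$, $0<\ep\le1$, has cost at least $c_0$. Moreover, $u^*$ itself has a second solution, with cost at least $c_0$.
\end{enumerate}
\end{theorem}

In case (b) the cost is not a single-valued function of the control at the optimum, and the perturbed costs do not converge to the optimal one. So the convex perturbation method cannot be applied. We do not claim that the first order condition itself is false: in this example it holds with zero adjoint processes.

\begin{remark}\label{feedback}
Suppose instead that $u$ is a fixed progressively measurable functional of the path of $X$. Then the usual Girsanov argument (cf.\ \cite{MV,La}) gives
\[\langle\mu_t,g\rangle=a\,\mathbf E\Big[g(X_t)\exp\Big(\int_0^t(b+\be)dX_s+\int_0^t\big(\al-\tfrac12(b+\be)^2\big)ds\Big)\Big],\]
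where under $\mathbf E$ the process $X$ is a Brownian motion started at $x$. The right hand side depends on the solution only through the measure argument of $b,\al_1,\be_1$. Two solutions therefore satisfy $\rho(\mu_t,\hat\mu_t)^2\le K\int_0^t\rho(\mu_s,\hat\mu_s)^2ds$. Hence $\mu$ is unique under Hypothesis \ref{hyp} alone.
\end{remark}

\section{Examples}

Let $I_j=[jr,(j+1)r)$, $j\in\mathbb Z$. Since $I_j\subset[x-r,x+r]$ for $x\in I_j$,
\begin{equation}\label{blocks}
\sqrt{r/2}\,\sum_j\|g\|_{L^2(I_j)}\le\|g\|_{(r)}.
\end{equation}
Together with the Cauchy-Schwarz inequality, this gives, for $g$ supported in $[-R-1,R+1]$,
\begin{equation}\label{norms}
\max\big(\|g\|_1,\sqrt{r/2}\,\|g\|_2\big)\le\|g\|_{(r)}\le K\|g\|_2.
\end{equation}
Put $\omega_2(h)=\sup_{|z|\le h}\|\Delta_z\be_0\|_2$ and $l=\log(1/h)$. Inequalities involving $l$ are meant for all small $h>0$.

\begin{proposition}\label{ex}
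Let $\be_0$ be as in Hypothesis \ref{hyp}.
\begin{enumerate}
\item[(1)] If $\omega_2(h)\le Khl^{5/2}$, then (\ref{test}) holds.
\item[(2)] For every $\kappa>5/2$ there is a $\be_0$ with $\sup_x|\Delta_h\be_0(x)|\le Khl^\kappa$ for which (\ref{test}) fails. This $\be_0$ is H\"older continuous of every order less than $1$.
\item[(3)] If $\omega_2(h)\ge chl^\kappa$ with $\kappa>11/4$, then (\ref{test}) fails. This covers every $\be_0$ with a jump.
\item[(4)] Let $p\ge0$ and $x_0=e^{-4p-1}$. Let $\be_0(x)=\sqrt x\log^p(1/x)$ on $(0,x_0]$, extended continuously by constants. Then (\ref{test}) holds if and only if $p\le9/4$.
\end{enumerate}
\end{proposition}

\noindent Proof: (1) Taking $r=l^{-1/2}$ and using (\ref{norms}), we get $\psi(h)\le Khl^2$, which implies (\ref{test}).

(2) Let $N_j=2^{2^j}$ and $w(x)=\sum_{j\ge1}2^{j\kappa}N_j^{-1}\sin(N_jx)$. If $N_{j+1}^{-1}<h\le N_j^{-1}$, then $l$ is comparable to $2^j$ and
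\[|\Delta_hw|\le h\sum_{i\le j}2^{i\kappa}+2\sum_{i>j}2^{i\kappa}N_i^{-1}\le Khl^\kappa.\]
The Fourier coefficient of $\Delta_hw$ at the frequency $N_j$ has modulus at least $c2^{j\kappa}h$, so that $\int_0^{2\pi}|\Delta_hw|\ge chl^\kappa$. Take $\be_0=w1_{[0,4\pi]}$. It has the required modulus of continuity, because $w(0)=w(4\pi)=0$. By (\ref{norms}), $\omega(h,r)\ge chl^\kappa$ for all $r$. The inequality $s+t\ge s^{1/5}t^{4/5}$ gives $\psi(h)\ge chl^{4\kappa/5}$, and the integral in (\ref{test}) is finite.

(3) By (\ref{norms}), $r\omega(h,r)\ge cr^{3/2}hl^\kappa$. The inequality $s+t\ge s^{3/11}t^{8/11}$ gives $\psi(h)\ge chl^{8\kappa/11}$, and the integral is finite. A jump forces $\omega_2(h)\ge c\sqrt h$.

(4) Let $D(x)=x^{-1/2}\log^p(1/x)1_{(0,x_0)}(x)$. On $(0,\infty)$ it is nonincreasing and $D/4\le\be_0'\le D$. Thus $0\le\Delta_z\be_0\le\Delta_h\be_0$ for $0\le z\le h$. The function $\Delta_h\be_0$ vanishes for $x\le-h$, is at most $K\sqrt h\,l^p$ for $|x|\le h$, and lies between $hD(2x)/4$ and $hD(x)$ for $x\ge h$. So $\omega_2(h)$ is comparable to $hl^{p+1/2}$, and (3) applies if $p>9/4$. For $h\le r$, we split the integral defining $\|\Delta_h\be_0\|_{(r)}$ at $|x|=2r$ and obtain
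\[\omega(h,r)\le K\sqrt r\,\omega_2(h)+h\int_0^\infty D(x/2)dx.\]
If $p\le9/4$, the choice $r=l^{-1/2}$ gives $\psi(h)\le Khl^2$.
\qed

By (2) and (4), both outcomes occur when $\omega_2(h)$ is comparable to $hl^\kappa$ with $5/2<\kappa\le11/4$. So the order of the $L^2$ modulus does not decide uniqueness, and the second scale in (\ref{test}) is needed. The functions in (4) with $p\le9/4$ satisfy (\ref{test}) although $\be_0'\notin L^2$.

\begin{remark}
Case (a) of Theorem \ref{opt} applies whenever $\be_0$ has bounded variation or is H\"older continuous of order $1/2$. We give two examples of case (b).

For $m=1$, let $\be_0=(-1)^n$ on $[\frac1{n+1},\frac1n)$, $n\ge1$, and $\be_0=1$ elsewhere. For $z>0$ we have $|\Delta_z\be_0|=2$ on $(\frac1n-z,\frac1n)$ whenever $n\ge2$ and $n(n+1)\le1/z$. So (b) holds with $\theta=1/2$.

For $m=2$ and $0<\nu<1/2$, let $\be_0=(\cos w,\sin w)$, where $w=c1_{[0,4\pi]}\sum_{j\ge1}2^{-j\nu}\sin(2^jx)$ and $c$ is such that $|w|\le1$. Then $\be_0$ is H\"older continuous of order $\nu$, and Parseval's identity gives (b) with $\theta=2\nu$. Thus $1/2$ is the critical H\"older exponent for this problem when $m=2$.
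\end{remark}

\section{The proof of the existence and uniqueness}

Let $P_t$ be the Brownian semigroup and $p_t$ its kernel. In the first two lemmas, $B$ is a real Brownian motion on any filtered probability space, and
\[Z_t=x+\int_0^t\vartheta_sds+B_t\]
with $\vartheta$ progressively measurable and bounded. The constants depend only on $T$ and on this bound. The first lemma is a standard Gaussian bound; we include the short proof because $\vartheta$ is not Markovian.

\begin{lemma}\label{gauss}
For Borel $g\ge0$ and $s<t\le T$, we have $\EE(g(Z_t)|\cF_s)\le KP_{2(t-s)}g(Z_s)$.
\end{lemma}

\noindent Proof: It suffices to take $g\in C_b^2$. We apply It\^o's formula to $P_{t-\tau}g(Z_\tau)$ and use $p_\tau\le\sqrt2p_{2\tau}$ and $|p_\tau'|\le K\tau^{-1/2}p_{2\tau}$. This gives
\[\EE(g(Z_t)|\cF_s)\le\sqrt2P_{2(t-s)}g(Z_s)+K\int_s^t(t-\tau)^{-1/2}\varphi(\tau)d\tau,\]
where $\varphi(\tau)=\EE(P_{2(t-\tau)}g(Z_\tau)|\cF_s)$. The same inequality, at a time $t'\in(s,t]$ and for the function $P_{2(t-t')}g$, reads
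\[\varphi(t')\le\sqrt2P_{2(t-s)}g(Z_s)+K\int_s^{t'}(t'-\tau)^{-1/2}\varphi(\tau)d\tau.\]
We iterate it once and apply Gronwall's inequality.
\qed

\begin{lemma}\label{window}
For Borel $g$, $0<t\le T$ and $0<r\le1$,
\[\EE\Big(\int_{(t-r^2)^+}^tg(Z_\tau)^2d\tau\Big)^{1/2}\le Kt^{-1/2}\,r\|g\|_{(r)}.\]
\end{lemma}

\noindent Proof: Let $s=(t-r^2)^+$. Note that $\int_0^{r^2}p_{2\tau}(z)d\tau\le Kre^{-2|z|/r}$. By Jensen's inequality given $\cF_s$ and Lemma \ref{gauss}, the left hand side is at most
\[K\EE\Big(r\int_\RR g(z)^2e^{-2|z-Z_s|/r}dz\Big)^{1/2}\le K\sqrt r\sum_j\|g\|_{L^2(I_j)}\,\EE e^{-|jr-Z_s|/r}.\]
The last expectation is at most $Krt^{-1/2}$. This is trivial if $t\le2r^2$. Otherwise $s\ge t/2$, and $Z_s$ has a density bounded by $Kt^{-1/2}$. We conclude by (\ref{blocks}).
\qed

Along a solution of (\ref{sys}) we write $b(t),\al(t),\be(t)$ for the coefficients. Then
\[A_t=aL_t\exp\int_0^t\al(s)ds,\]
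where $L$ is the stochastic exponential of $\int_0^\cdot\be(s)dW_s$. All positive and negative moments of $L_t$ and $A_t$ are bounded on $[0,T]$. We denote by $\tilde\EE$ the expectation under $d\tilde\PP=L_Td\PP$.

\begin{lemma}\label{exist}
For every $u\in\cU$ there is a solution. If $u^n\to u$ uniformly and $(X^n,A^n)$ is a solution for $u^n$, then a subsequence converges in $L^1(\PP)$, uniformly in $t$, to a solution for $u$.
\end{lemma}

\noindent Proof: Given a continuous flow $\nu$ in $\mathcal M_F(\RR)$, solve (\ref{sys}) with $\nu$ in place of $\mu$, and let $F(\nu,u)$ be the weighted measure of the result. As the coefficients are bounded, $F$ takes values in the set of flows with
\[\langle\mu_t,1+|\cdot|\rangle\le K,\qquad\rho(\mu_t,\mu_s)\le K|t-s|^{1/2},\]
for a fixed $K$. This set is convex, and it is compact by the theorems of Prokhorov and Arzel\`a-Ascoli.

Let $(\nu^n,u^n)\to(\nu,u)$ uniformly. By Gronwall's inequality the corresponding states satisfy $X^n\to X$ uniformly. For bounded Borel $\gamma$ we then have $\EE\int_0^T|\gamma(X^n_t)-\gamma(X_t)|^2dt\to0$. This is clear for continuous $\gamma$, and the general case follows from Lemma \ref{gauss} by approximation in $L^2(\int_0^Tp_{2t}(z-x)dt\,dz)$. Hence $\sup_t\EE|A^n_t-A_t|\to0$, and $F$ is continuous. Schauder's theorem gives the first claim. The second follows by taking a convergent subsequence of the weighted measures.
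\qed

Let $(X,A)$ and $(\hat X,\hat A)$ be solutions for controls with $|u-\hat u|\le\ep$, where $\ep\ge0$. Put
\[\rho_t=\ep+\rho(\mu_t,\hat\mu_t),\qquad\eta_t=\int_0^t\rho_sds,\qquad\Gamma^\gamma_t=\int_0^t\big(\gamma(X_s)-\gamma(\hat X_s)\big)ds,\]
\[\Sigma(t)=\tilde\EE\Big(\int_0^t|\be_0(X_s)-\be_0(\hat X_s)|^2ds\Big)^{1/2}.\]
Lemmas \ref{gauss} and \ref{window} apply under $\tilde\PP$ to each of the processes $X^\lambda=(1-\lambda)X+\lambda\hat X$, $0\le\lambda\le1$.

\begin{lemma}\label{compare}
For $\gamma=\al_0,\be_0$, we have $|X_t-\hat X_t|\le K\eta_t$, $\EE|\Gamma^\gamma_t|^2\le K\eta_t^2$, and
\begin{equation}\label{dA}
\EE|A_t-\hat A_t|\le K\Sigma(t)+K\Big(\int_0^t\rho_s^2ds\Big)^{1/2}.
\end{equation}
\end{lemma}

\noindent Proof: The noise cancels in $X-\hat X$, so the first bound follows from Gronwall's inequality. For the second we use the It\^o-Tanaka trick of \cite{Zv,FGP}. The function $G=\int_0^\infty e^{-\tau}P_\tau\gamma\,d\tau$ belongs to $W^{2,\infty}$ and solves $G-\frac12G''=\gamma$. Hence
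\[\int_0^t\gamma(X_s)ds=G(x)-G(X_t)+\int_0^t\big(G(X_s)+b(s)G'(X_s)\big)ds+\int_0^tG'(X_s)dW_s.\]
We subtract the same identity for $\hat X$. Since $G$ and $G'$ are bounded and Lipschitz, and $|b(s)-\hat b(s)|\le K(\eta_s+\rho_s)$, the second bound follows. Next,
\[\EE|A_t-\hat A_t|\le K\EE\Big(L_t\Big|\int_0^t(\al(s)-\hat\al(s))ds\Big|\Big)+K\EE|L_t-\hat L_t|.\]
The first term is at most $K\eta_t$, by the Cauchy-Schwarz inequality and the bound on $\Gamma^{\al_0}$. For the second, let $\vartheta_s=\hat\be(s)-\be(s)$ and $\tilde W=W-\int_0^\cdot\be(s)ds$. As $1-z\le|\log z|$,
\[\EE|L_t-\hat L_t|=2\tilde\EE\big(1-\hat L_t/L_t\big)^+\le2\tilde\EE\Big|\int_0^t\vartheta_sd\tilde W_s-\frac12\int_0^t\vartheta_s^2ds\Big|\le K\tilde\EE\Big(\int_0^t\vartheta_s^2ds\Big)^{1/2},\]
by the Burkholder-Davis-Gundy inequality and the boundedness of $\vartheta$. Finally, $|\vartheta_s|\le|\be_0(X_s)-\be_0(\hat X_s)|+K(\eta_s+\rho_s)$, which gives (\ref{dA}).
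\qed

In \cite{TX} the distance of the weighted measures is bounded directly by the distances of the weights and of the states. To reach the sharp condition, we must gain one more integration in time.

\begin{lemma}\label{gain}
If $\ep=0$, then $\rho_t\le K\int_0^t\Sigma(s)ds$.
\end{lemma}

\noindent Proof: By mollification, it suffices to use test functions $g\in C_b^\infty$ with $|g|,|g'|\le1$. Let $v_s=P_{t-s}g$, so that $|v_s|,|v_s'|\le1$ and $|v_s''|\le(t-s)^{-1/2}$. By It\^o's formula,
\[\langle\mu_t,g\rangle=av_0(x)+\EE\int_0^tA_s\big(\al(s)v_s(X_s)+(b(s)+\be(s))v_s'(X_s)\big)ds.\]
We subtract the same identity for $\hat\mu$, and replace in turn the weight, the argument of $v_s$ and $v_s'$, and the coefficients. This gives
\begin{align*}
|\langle\mu_t-\hat\mu_t,g\rangle|\le{}&K\int_0^t\big(\EE|A_s-\hat A_s|+(t-s)^{-1/2}\eta_s+\rho_s\big)ds\\
&+\Big|\EE\int_0^tA_sv_s(X_s)d\Gamma^{\al_0}_s\Big|+\Big|\EE\int_0^tA_sv_s'(X_s)d\Gamma^{\be_0}_s\Big|.
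\end{align*}
Both $v$ and $v'$ solve the backward heat equation. Hence $A_sv_s(X_s)$ and $A_sv_s'(X_s)$ are It\^o processes, bounded by $A_s$, with drifts bounded by $KA_s(t-s)^{-1/2}$. Integrating by parts and using Lemma \ref{compare}, we see that the last two terms are at most $K\eta_t$. By (\ref{dA}),
\[\rho_t\le K\int_0^t\Sigma(s)ds+K\int_0^t\sup_{\tau\le s}\rho_\tau\,ds,\]
and Gronwall's inequality applies.
\qed

\noindent{\em Proof of Theorem \ref{main}(a)}: Existence is Lemma \ref{exist}. Take two solutions for the same control. By Lemmas \ref{compare} and \ref{gain}, there is a constant $K_0$ such that
\[|X_t-\hat X_t|\le h(t):=K_0\int_0^t(t-s)\Sigma(s)ds.\]
The function $\Sigma$ is continuous and nondecreasing, with $\Sigma(0)=0$. Fix $t$ with $h=h(t)>0$, and fix $r\in(0,1]$. The monotonicity of $\Sigma$ gives
\begin{equation}\label{past}
\Sigma\big((t-r^2)^+\big)\le\frac{2h}{K_0r^4}.
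\end{equation}
Let $\be^h=h^{-1}\int_0^h\be_0(\cdot+z)dz$. Then $\|\be^h-\be_0\|_{(r)}\le\omega(h,r)$ and $(\be^h)'=h^{-1}\Delta_h\be_0$ a.e. For $s\le t$ we have $|X_s-\hat X_s|\le h$, and so
\[|\be_0(X_s)-\be_0(\hat X_s)|\le|\be^h-\be_0|(X_s)+|\be^h-\be_0|(\hat X_s)+\int_0^1|\Delta_h\be_0|(X^\lambda_s)d\lambda.\]
We apply Lemma \ref{window} under $\tilde\PP$ to each term. With Minkowski's inequality and (\ref{past}), we get
\[\Sigma(t)\le Khr^{-4}+Kt^{-1/2}r\,\omega(h,r).\]
Taking the infimum over $r$, we arrive at
\[h''(t)=K_0\Sigma(t)\le Kt^{-1/2}\psi(h(t))\qquad\mbox{whenever }h(t)>0.\]
Since $\psi(h(s))$ and $h'(s)$ are nondecreasing and $s^{-1/2}$ is decreasing, Chebyshev's integral inequality yields
\[h'(t)^2=2\int_0^th''(s)h'(s)ds\le K\psi(h(t))\int_0^ts^{-1/2}h'(s)ds\le Kt^{-1/2}h(t)\psi(h(t)).\]
If $h(T)>0$, it follows that
\[\int_0^{h(T)}\frac{dh}{\sqrt{h\psi(h)}}\le K\int_0^Tt^{-1/4}dt<\infty,\]
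contrary to (\ref{test}). So $h$, $\Sigma$ and $\rho$ vanish identically, and the two solutions coincide.
\qed

The last step is the classical energy argument for $h''=\psi(h)$. Integral tests of the same form appear in Gripenberg \cite{Gr} and V\'azquez \cite{Va}.

\section{The proof of the non-uniqueness}

For a continuous function $y$ on $[0,T]$, let $L^y$ be the stochastic exponential of $\int_0^\cdot\be_0(W_s+y_s)dW_s$, and let
\[d_t(y)=\EE|L^y_t-L^0_t|.\]
This is nondecreasing in $t$, because $L^y-L^0$ is a martingale. The following lower bound matches Lemma \ref{window}.

\begin{lemma}\label{lower}
Let $0<h\le r\le1$ and $T/4+2r^2\le t\le T$. Suppose that on $[t-r^2,t]$ the function $y$ has Lipschitz constant at most $h/r^2$ and takes every value in $[h/2,h]$. Then
\[d_t(y)\ge c\,r\,\omega(h,r),\]
where $c>0$ depends only on $\be_0$ and $T$.
\end{lemma}

\noindent Proof: Fix $0<z\le h/4$. Let $s=t-2r^2$ and
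\[\lambda(\xi)=\tfrac12\|\Delta_z\be_0\|_{L^2(\xi-r,\xi+r)},\qquad S=\int_s^t|\Delta_{y_\tau}\be_0(W_\tau)|^2d\tau.\]

{\em Step 1.} We show that there are absolute constants $c_1,c_2>0$ with
\begin{equation}\label{PZ}
\PP\big(S\ge c_1r\lambda(W_s)^2\,\big|\,\cF_s\big)\ge c_2.
\end{equation}
We condition on $W_s=\xi$ and may assume that $\lambda(\xi)>0$. Let $I=[\xi-2r,\xi+2r]$ and $n(w)=\|\Delta_w\be_0\|_{L^2(I)}$. From
\[\Delta_z\be_0(x)=\Delta_{w+z}\be_0(x)-\Delta_w\be_0(x+z)\]
we get $n(w+z)+n(w)\ge2\lambda(\xi)$. Thus the set $E=\{w\in[h/2,h]:n(w)\ge\lambda(\xi)\}$ satisfies $[h/2,3h/4]\subset E\cup(E-z)$, and has measure at least $h/8$. By the assumptions on $y$, the set $\mathcal T=\{\tau\in[t-r^2,t]:y_\tau\in E\}$ has measure at least $r^2/8$.

For $\tau\in\mathcal T$, the function $g_\tau=1_I|\Delta_{y_\tau}\be_0|^2/n(y_\tau)^2$ has integral one. Let $S'=\int_{\mathcal T}g_\tau(W_\tau)d\tau$, so that $S\ge\lambda(\xi)^2S'$. As $r^2\le\tau-s\le2r^2$, the conditional density of $W_\tau$ lies between $c/r$ and $1/r$ on $I$. Therefore
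\[\EE(S'|W_s=\xi)\ge cr,\qquad\EE(S'^2|W_s=\xi)\le\frac2r\iint_{t-r^2<\tau<\tau'<t}\frac{d\tau\,d\tau'}{\sqrt{\tau'-\tau}}\le Kr^2.\]
The Paley-Zygmund inequality gives (\ref{PZ}).

{\em Step 2.} We pass from $S$ to $d_t(y)$ by the stopping argument behind Burkholder's weak type inequality \cite{Bu}. Let $\ell=c_3\sqrt r\,\lambda(W_s)$, where $c_3\le\sqrt{c_1}$ is so small, in terms of $\sup|\be_0|$, that $\ell\le1/2$. Let $d\PP^0=L^0_Td\PP$. Since $\EE(L^0_s/L^0_t|\cF_s)\le K$, the Cauchy-Schwarz inequality and (\ref{PZ}) give $\PP^0(S\ge\ell^2|\cF_s)\ge c$.

Put $\Lambda=L^y/L^0$ and $N_\tau=\Lambda_\tau/\Lambda_s-1$ for $\tau\ge s$. These are $\PP^0$-martingales, and
\[d\langle N\rangle_\tau=(1+N_\tau)^2|\Delta_{y_\tau}\be_0(W_\tau)|^2d\tau.\]
Let $\sigma=t\wedge\inf\{\tau\ge s:|N_\tau|=\ell\}$. If $S\ge\ell^2$, then either $|N_\sigma|=\ell$, or $\sigma=t$ and $\langle N\rangle_\sigma\ge\ell^2/4$. Hence
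\[c\ell^2\le\EE^0\big(N_\sigma^2+4\langle N\rangle_\sigma\,\big|\,\cF_s\big)=5\EE^0(N_\sigma^2|\cF_s)\le5\ell\,\EE^0\big(|N_t|\,\big|\,\cF_s\big).\]
So $\EE^0(|N_t|\,|\,\cF_s)\ge c\ell$. Multiplying by $\Lambda_s$ and taking expectations, we obtain
\begin{equation}\label{step2}
2d_t(y)\ge\EE^0|\Lambda_t-\Lambda_s|\ge c\sqrt r\,\EE\big(L^y_s\lambda(W_s)\big).
\end{equation}

{\em Step 3.} The function $\lambda$ vanishes outside $[-R-2,R+2]$, and $s\ge T/4$. So $\EE\lambda(W_s)\ge c\|\lambda\|_1$. Further, $1/L^y$ is at most $K$ times the stochastic exponential of $-\int_0^\cdot\be_0(W+y)dW$. By Girsanov's theorem and Lemma \ref{gauss}, $\EE(\lambda(W_s)/L^y_s)\le K\|\lambda\|_1$. The Cauchy-Schwarz inequality now gives
\[\EE\big(L^y_s\lambda(W_s)\big)\ge c\|\lambda\|_1=c\sqrt{r/2}\,\|\Delta_z\be_0\|_{(r)}.\]
We insert this in (\ref{step2}), take the supremum over $z$, and use $\omega(h,r)\le4\omega(h/4,r)$.
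\qed

\noindent{\em Proof of Theorem \ref{main}(b)}: We first choose the difference $y$ of the two states, and then the control.

Let $\Psi(h)=\int_0^h\psi(z)dz$. Then $h\psi(h)/4\le\Psi(h)\le h\psi(h)$ and $\Psi(2h)\le4\Psi(h)$. Fix $\delta\in(0,1/4]$. Put $y=0$ on $[0,T/2]$. As (\ref{test}) fails, we can continue $y$ beyond $T/2$ by
\[\int_0^{y_t}\frac{dh}{\sqrt{2\delta\Psi(h)}}=t-\frac T2.\]
Then $y'=\sqrt{2\delta\Psi(y)}$ is nondecreasing and locally Lipschitz, and $y''=\delta\psi(y)$ a.e.\ after $T/2$. Choose $t_1>T/2$ with $t_1-T/2\le\min(1,T/4)$ and $y'_{t_1}\le1/2$. On $[t_1,T]$ we redefine $y$ to be affine with slope $y'_{t_1}$.

Fix $t\in(T/2,t_1]$, and let $h=y_t$ and $r^2=y_t/y_t'$. By convexity, $r^2\le t-T/2$. Hence $h\le r\le1$ and $t-2r^2\ge T/4$. On $[t-r^2,t]$ we have $0\le y'\le h/r^2$. While $y$ is in $[h/2,h]$ we have $y'\ge h/(2r^2)$, and so $y_{t-r^2}\le h/2$. Thus Lemma \ref{lower} applies. Moreover, $h/r^4=2\delta\Psi(h)/h\le\psi(h)/2$, so the definition of $\psi$ gives $r\omega(h,r)\ge\psi(h)/2$. We conclude that
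\begin{equation}\label{power}
d_t(y)\ge c\,\psi(y_t),\qquad T/2<t\le t_1,
\end{equation}
with $c$ independent of $\delta$.

Let $n_t=\operatorname{artanh}(y'_t)$. Then $0\le n_t'\le2\delta\psi(y_t)$ a.e.\ on $(T/2,t_1]$, and $n'=0$ a.e.\ elsewhere; we fix a Borel version of $n'$ for which this holds everywhere. Let $F_t=\{L^y_t>L^0_t\}$, and define
\[\xi_t=\frac{2n_t'}{d_t(y)}\Big(1_{F_t}-\EE(L^0_t1_{F_t})\Big)\quad\mbox{for }T/2<t\le t_1,\qquad\xi_t=0\quad\mbox{otherwise}.\]
Since $\EE((L^y_t-L^0_t)1_{F_t})=d_t(y)/2$, we have
\begin{equation}\label{means}
\EE(\xi_tL^0_t)=0,\qquad\EE(\xi_tL^y_t)=n_t'.
\end{equation}
By (\ref{power}), $|\xi|\le K\delta$. For small $\delta$, the process $V_t=1+\int_0^t\xi_sds$ is therefore at least $1/2$, and $u=\xi/V$ is an admissible control with $|u|\le\ep$. Note that $V_t=\exp\int_0^tu_sds$. As $L^0$ and $L^y$ are martingales, (\ref{means}) gives
\[\EE(V_tL^0_t)=1,\qquad\EE(V_tL^y_t)=1+n_t.\]
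Since $\tanh n_t=y_t'$, both $(W,VL^0)$ and $(W+y,VL^y)$ solve (\ref{model}) with the control $u$. Their masses at time $T$ differ by $n_T>0$.
\qed

\section{The proof of the perturbation results}

\noindent{\em Proof of Theorem \ref{var}}: (a) By Lemma \ref{gauss}, we may replace $\be_0$ by its absolutely continuous version. In the notation of Section 4,
\[\Sigma(t)\le K\eta_t\int_0^1\Big(\tilde\EE\int_0^t|\be_0'(X^\lambda_s)|^2ds\Big)^{1/2}d\lambda\le K\|\be_0'\|_2\,\eta_t,\]
again by Lemma \ref{gauss}. By Lemma \ref{compare},
\[\rho_t\le\ep+\EE|A_t-\hat A_t|+\EE\big(A_t|X_t-\hat X_t|\big)\le\ep+K\Big(\int_0^t\rho_s^2ds\Big)^{1/2}.\]
Thus $\rho_t\le K\ep$, and Lemma \ref{compare} gives the claim.

(b) Any solution has $\EE A^\ep_t=e^{\ep(t-T/2)^+}$. So there is exactly one, and it satisfies $X^\ep=W+y$ and $A^\ep_T=e^{\ep T/2}L^y_T$, where $y_0=0$ and $y'_t=\tanh(e^{\ep(t-T/2)^+}-1)$. Let $\tau=\min(1,T/4)$, $t=T/2+\tau$, $h=y_t$ and $r^2=y_t/y'_t$. As $\ep\downarrow0$,
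\[h/\ep\to\tau^2/2,\qquad r^2\to\tau/2,\qquad y_{t-r^2}/h\to1/4.\]
Since $y$ is convex, Lemma \ref{lower} applies for small $\ep$. With (\ref{norms}), it gives
\[\EE|A^\ep_T-A^0_T|\ge d_t(y)-K\ep\ge c\,\omega_2(h)-K\ep.\]
Finally, $\omega_2(h)/h\to\infty$. Otherwise a sequence of difference quotients of $\be_0$ would be bounded in $L^2$, and we would have $\be_0'\in L^2$.
\qed

\noindent{\em Proof of Theorem \ref{opt}}: The proof of Lemma \ref{exist} applies without change to a vector valued $W$.

{\em Step 1: the optimal triple.} For a real Brownian motion $B$, let $z[B]$ solve
\[dz_t=-\big(\tanh z_t+\tfrac12\big)dt+dB_t,\qquad z_0=0.\]
The function $M_t=\EE e^{z_t[B]}$ does not depend on the choice of $B$. Define
\[X^*_t=W^1_t+\int_0^t\tanh(M_s-1)ds,\qquad B^*=\int_0^\cdot\be_0(X^*_s)dW_s.\]
As $|\be_0|\equiv1$, $B^*$ is a Brownian motion. Let $z^*=z[B^*]$, $A^*=e^{z^*}$ and $u^*=-\tanh z^*$. This triple solves (\ref{model}) and has cost $0$.

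Let $(u,X,A)$ be any triple, with cost $J$, and let $B=\int_0^\cdot\be_0(X_s)dW_s$. Then $\log A$ solves the equation of $z[B]$ with the additional drift $e=u+\tanh\log A$. So $|\log A_t-z_t[B]|\le K\int_0^T|e_s|ds$. By the Cauchy-Schwarz inequality, $|\EE A_t-M_t|\le K\sqrt J$. Hence the deterministic function $y=X-X^*$ satisfies
\begin{equation}\label{coercive}
\sup_{t\le T}|y_t|\le K\sqrt J.
\end{equation}
If $J=0$, then $X=X^*$, $A=A^*$ and $u=u^*$ a.e.

{\em Step 2: an equation for $y$.} Now let $u=u^*+\ep$ with $0\le\ep\le1$, and put
\[k_t=\tfrac12|\Delta_{y_t}\be_0(X^*_t)|^2=1-\be_0(X^*_t)\cdot\be_0(X_t).\]
Let $d\tilde\PP=L_Td\PP$, where $L$ is the stochastic exponential of $\int_0^\cdot\be_0(X_s)dW_s$. Under $\tilde\PP$ the process $\tilde B=B^*-\int_0^\cdot(1-k_s)ds$ is a Brownian motion, and
\[dz^*_t=\big(\tfrac12-\tanh z^*_t-k_t\big)dt+d\tilde B_t,\qquad\EE A_t=e^{\ep t}\,\tilde\EE\exp\Big(-\int_0^t\tanh z^*_s\,ds\Big).\]
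Let $\bar z$ solve the same equation with $k=0$ and $\bar z_0=0$. The preceding computation for the optimal triple, together with uniqueness in law, shows that $M_t=\tilde\EE\exp(-\int_0^t\tanh\bar z_s\,ds)$.

Let $\zeta=\bar z-z^*$ and $\gamma_t=\int_0^1\cosh^{-2}(z^*_t+\lambda\zeta_t)d\lambda\in(0,1]$. Then $\tanh\bar z-\tanh z^*=\gamma\zeta$ and $\zeta'=k-\gamma\zeta$. Consequently,
\begin{equation}\label{zeta}
e^{-T}\int_0^tk_sds\le\zeta_t\le\int_0^tk_sds\le2T,\qquad\gamma_t\ge ce^{-2|z^*_t|}.
\end{equation}
The exponents in the formulas for $\EE A_t$ and $M_t$ are bounded, and $y_t'=\tanh(\EE A_t-1)-\tanh(M_t-1)$. By the mean value theorem,
\begin{equation}\label{twosided}
c\Big(\ep t+\tilde\EE\int_0^t\gamma_s\zeta_sds\Big)\le y'_t\le K\Big(\ep t+\tilde\EE\int_0^t\gamma_s\zeta_sds\Big).
\end{equation}
In particular, $y$ is nondecreasing. Also $0\le y\le2T$. Here and below the constants depend neither on $\ep$ nor on the solution.

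{\em Step 3: proof of (a).} The assumed bound extends to $|z|\le2T$ with a larger $K$. By Lemma \ref{gauss}, both $\EE k_s$ and $\tilde\EE k_s$ are at most $Ks^{-1/2}y_s$. By (\ref{zeta}) and (\ref{twosided}),
\[y_t\le K\ep+K\int_0^ts^{-1/2}y_sds,\]
and hence $y\le K\ep$. Since $\log A_t-z^*_t=\ep t+\int_0^t\Delta_{y_s}\be_0(X^*_s)dW_s$, we get
\[J=\EE\int_0^T(\ep+\tanh\log A_t-\tanh z_t^*)^2dt\le K\ep^2+K\EE\int_0^Tk_sds\le K\ep.\]
For $\ep=0$, Step 1 gives $(X,A)=(X^*,A^*)$.

{\em Step 4: proof of (b).} The function $z\mapsto\|\Delta_z\be_0\|_2$ is continuous. It is positive for $z\ne0$, since otherwise $\be_0$ would be periodic and hence constant a.e. So the assumed bound extends to $|z|\le2T$ with a smaller $c$. For $\tau\ge T/2$, the Gaussian density of $X^*_\tau$ is bounded below on $[-R-2T,R+2T]$, and thus $\EE k_\tau\ge cy_\tau^\theta$.

Fix $p>1$ with $q=p\theta<1$. By (\ref{zeta}), all negative moments of $L_T\gamma_s$ are bounded. As $k\le2$, H\"older's inequality gives $\EE k_\tau\le K(\EE(L_T\gamma_sk_\tau))^{1/p}$. Therefore
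\[\tilde\EE(\gamma_sk_\tau)\ge cy_\tau^q,\qquad T/2\le\tau\le s\le T.\]
Let $Y(t)=y_{T/2+t}$. We insert the last bound in (\ref{zeta}) and (\ref{twosided}), and integrate. Since $y$ is nondecreasing,
\[Y(t)\ge c\int_0^t(t-\tau)^2Y(\tau)^qd\tau\ge c\,t^3Y(t/2)^q,\qquad0<t\le T/2.\]
Let $n=3/(1-q)$ and $\kappa=\inf_{0<t\le T/2}t^{-n}Y(t)$. If $\ep>0$, then $Y(0)>0$ by (\ref{twosided}), and so $0<\kappa<\infty$. The last display gives $\kappa\ge c2^{-nq}\kappa^q$. Hence $\kappa$, and with it $y_T$, is bounded below by a positive constant independent of $\ep$. By (\ref{coercive}), $J\ge c_0$.

Finally, let $\ep\downarrow0$. By Lemma \ref{exist}, a sequence of these solutions converges to a solution for $u^*$. The running cost is bounded and Lipschitz, so the limit has cost at least $c_0$.
\qed

\begin{thebibliography}{99}

\bibitem{BCH} I. Ben Porat, J. A. Carrillo and A. Holzinger, Well-posedness and mean-field limit of discontinuous weighted dynamics via the relative entropy method, arXiv:2603.03629.

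\bibitem{BNP} M. Bergerhausen, P. Nikolaev and D. J. Pr\"omel, Non-uniqueness for McKean-Vlasov SDEs with H\"older diffusion coefficients, arXiv:2610.15017.

\bibitem{Bu} D. L. Burkholder, Martingale transforms, {\em Ann. Math. Statist.} {\bf 37} (1966), 1494--1504.

\bibitem{FGP} F. Flandoli, M. Gubinelli and E. Priola, Well-posedness of the transport equation by stochastic perturbation, {\em Invent. Math.} {\bf 180} (2010), 1--53.

\bibitem{Gr} G. Gripenberg, Unique solutions of some Volterra integral equations, {\em Math. Scand.} {\bf 48} (1981), 59--67.

\bibitem{KX} T. G. Kurtz and J. Xiong, Particle representations for a class of nonlinear SPDEs, {\em Stochastic Process. Appl.} {\bf 83} (1999), 103--126.

\bibitem{La} D. Lacker, On a strong form of propagation of chaos for McKean-Vlasov equations, {\em Electron. Commun. Probab.} {\bf 23} (2018).

\bibitem{LOR} J. Lieber, N. Oudjane and F. Russo, On the well-posedness of a class of McKean Feynman-Kac equations, arXiv:1810.10205.

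\bibitem{MV} Yu. S. Mishura and A. Yu. Veretennikov, Existence and uniqueness theorems for solutions of McKean-Vlasov stochastic equations, arXiv:1603.02212.

\bibitem{TX} Y. Tang and J. Xiong, Stochastic maximum principle for weighted mean-field system, arXiv preprint, August 2022.

\bibitem{TX2} Y. Tang and J. Xiong, Stochastic maximum principle for weighted mean-field system with jump, arXiv:2403.16000.

\bibitem{Va} J. L. V\'azquez, A strong maximum principle for some quasilinear elliptic equations, {\em Appl. Math. Optim.} {\bf 12} (1984), 191--202.

\bibitem{Ve} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, {\em Math. USSR Sb.} {\bf 39} (1981), 387--403.

\bibitem{XY} J. Xiong and Y. Yang, Partially observed McKean-Vlasov control with vanishing observation intensities, arXiv:2610.29133.

\bibitem{Zh} G. Zhao, SDEs with random and irregular coefficients, arXiv:2003.04436.

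\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, {\em Math. USSR Sb.} {\bf 22} (1974), 129--149.

\end{thebibliography}

\end{document}
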